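# Finding Invariant Features in Many Small Environments: The Exact Minimax Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Features are often chosen for transfer according to how little their regression coefficients change across training environments. We determine how well this can be measured when no environment is large enough to fit its own regression. We consider $E$ Gaussian linear environments in dimension $d$. Each has $n<d$ samples and its own unknown input covariance, with condition number at most $\kappa$. We prove that the minimax error for the mean and the variance of a coefficient across environments is $(nE)^{-(1+o(1))\omega/2}$, where $\omega<1$ is an explicit ratio of elliptic integrals in $d/n$ and $\kappa$. A polynomial-time estimator attains this exponent. Hence the parametric rate is lost as soon as the limit of $d/n$ exceeds one. If $n\le d^{1-\Omega(1)}$, polynomially many environments cannot even separate a nearly invariant feature from one with constant variance.

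## 1 Introduction

A predictor is more likely to transfer if it relies on features whose relation to the label is stable across environments (Peters et al., 2016; Arjovsky et al., 2019). In a linear model, stability has a direct measure: take the coefficient of a feature in each environment, and compute its mean and variance across environments. A small variance marks the feature as approximately invariant, and the mean is the weight to carry to a new environment (Swamy, 1970; Zhong et al., 2024).

These two numbers are easy to estimate when each environment has many more samples than features, or when the input covariances are known. However, environments such as users, clinics and devices are numerous and small, and each has its own input distribution. Local fits are then biased, and averaging them does not remove the bias. Wu et al. (2025) point out such a bias in invariance learning with finite $n$ and growing $E$. The classical estimation theory for random-coefficient panels stops at $n=d$ (Graham & Powell, 2012). To our knowledge, the optimal rate for $n<d$ was unknown for every $E$, including $E=1$. This leaves a basic question open:

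*Can many environments make up for having fewer samples than features in each, and at what rate?*

**Our contribution.** We answer this question with matching upper and lower bounds on the exponent. Let $a=1-1/\kappa$. If $d/n\to\gamma>1$ and $\log E=o(n)$, the minimax error is $(nE)^{-\omega/2+o(1)}$, where

$$
\omega(\gamma,\kappa)=\int_a^1\frac{dt}{\sqrt{t(t-a)(\gamma-at)}}\ \Bigg/\int_a^{\sqrt\gamma}\frac{dt}{\sqrt{t(t-a)(\gamma-at)}}. \tag{1}
$$

For example, $\gamma=2$ and $\kappa=4$ give $\omega\approx0.63$. The same formula governs the few-shot regime $d/n\to\infty$. We also show that, with polynomially many environments, consistent estimation is possible exactly when $n\ge d^{1-o(1)}$.

### 1.1 Related Works

**Invariance across environments.** Peters et al. (2016), Arjovsky et al. (2019) and Fan et al. (2024) seek a subset or representation on which the regression is invariant. We study coefficients of the full regression instead. Zhong et al. (2024) rank features by the variance of these coefficients and estimate it from local least squares fits, assuming $n\gtrsim d$. Meta-learning methods can use fewer samples when the inputs have a common distribution (Tripuraneni et al., 2021; Jin et al., 2024).

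**Random-coefficient panels.** Swamy (1970), Chamberlain (1992) and Arellano & Bonhomme (2012) estimate moments of the coefficients when $n>d$. Graham & Powell (2012) treat the boundary $n=d$.

**One environment with unknown covariance.** Rates for a single coefficient are known under sparsity of the coefficients or of the precision matrix (Cai & Guo, 2017; Bradic et al., 2022). Without sparsity, Chen et al. (2024) obtain root-$n$ estimators when the covariance is known or the sample covariance is invertible. For the explained variance, Verzelen & Gassiat (2018) rule out consistency when $d\ge n^{1+\Omega(1)}$.

The closest work is Kong & Valiant (2018). They estimate the explained variance to accuracy $\varepsilon$ from $d^{1-\Theta(1/\log(1/\varepsilon))}$ samples, by approximating the inverse covariance with a polynomial. We use the same reduction. Their bounds do not determine the rate when $d/n$ is bounded.

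**Techniques.** Pairing polynomial approximation with moment matching goes back to Lepski et al. (1999) and Cai & Low (2011). Chain-shaped U-statistics appear in Robins et al. (2008), and likelihood ratios for a hidden spike in Onatski et al. (2013). We also use the product rule of Smolyak (1963) and color-coding (Alon et al., 1995; Hopkins & Steurer, 2017). The role of harmonic measure in analytic continuation is classical (see Trefethen, 2020), and our polynomials are of Faber type. The new steps are a variance bound and an indistinguishability bound that meet at the same complex circle, of radius $\sqrt{d/n}$.

### 1.2 Notations

We write $[m]=\{1,\dots,m\}$ and $(n)_k=n(n-1)\cdots(n-k+1)$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. For a function $p$, let $\|p\|_{[0,a]}=\max_{t\in[0,a]}|p(t)|$ and $\|p\|_R=\max_{z\in\mathbb C,|z|=R}|p(z)|$.

The Hellinger distance is given by $\mathsf H(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2$. It dominates total variation, and $\mathsf H^2$ is subadditive over products. Constants $c,C>0$ may change between lines and never depend on $n,d,E$.

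## 2 Methodology

### 2.1 Data Generation Process

Independently for each $e\in[E]$, we observe $n$ i.i.d. samples from

$$
x\sim\mathcal N(0,\Sigma_e),\qquad y=\langle\beta_e,x\rangle+\xi,\qquad \xi\sim\mathcal N(0,\sigma_e^2),
$$

where $x\in\mathbb R^d$ and $\xi$ are independent. The parameters are unknown and arbitrary, subject to one condition.

**Assumption 2.1 (Bounded conditioning).** For a known $\kappa>1$, every environment satisfies $\kappa^{-1}I\preceq\Sigma_e\preceq I$ and $\mathbb Ey^2\le1$.

A feature is a fixed unit vector $u$. Its coefficient is $b_e=\langle u,\beta_e\rangle$, so $|b_e|\le\sqrt\kappa$. Our targets are

$$
\bar b=\frac1E\sum_{e=1}^E b_e,\qquad V=\frac1E\sum_{e=1}^E(b_e-\bar b)^2 .
$$

Their minimax risks under Assumption 2.1 are $\mathcal R_{\rm mean}=\inf\sup\mathbb E|\hat b-\bar b|$ and $\mathcal R_{\rm var}=\inf\sup\mathbb E|\hat V-V|$. Lower bounds on $\mathcal R_{\rm var}$ always assume $E\ge2$.

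**Remark 2.2 (Coefficients and covariances may be related).** We do not assume that $\beta_e$ is drawn independently of $\Sigma_e$. When some features are effects of the label, a change in their mechanism moves both. Our hard instances have this form.

### 2.2 The Estimation Algorithm

**Polynomial surrogate.** Fix an environment. Let $\Gamma$ be the covariance of $w=(x,y)$, with blocks $\Sigma$ and $r=\mathbb E[xy]=\Sigma\beta$. Then

$$
b=u^\top f(I-\Sigma)\,r,\qquad f(t)=\frac1{1-t}.
$$

For a real polynomial $p$, define $F_p(\Gamma)=u^\top p(I-\Sigma)r$. This is a polynomial in $\Gamma$ of degree at most $\deg p+1$. The spectrum of $I-\Sigma$ lies in $[0,a]$ and $\|r\|\le1$, so

$$
|F_p(\Gamma)|\le\|p\|_{[0,a]},\qquad |F_p(\Gamma)-b|\le\|p-f\|_{[0,a]}. \tag{2}
$$

**Unbiased local estimates.** A polynomial $F$ of degree at most $m$ has a unique *polar form* $F^{[m]}$ (Ramshaw, 1989). This is the function of $m$ arguments that is symmetric, affine in each argument, and equal to $F$ when all arguments coincide. Explicitly,

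$$
F^{[m]}(X_1,\dots,X_m)=\frac1{m!}\sum_{\emptyset\ne I\subseteq[m]}(-1)^{m-|I|}\,|I|^m\,F\Big(\frac1{|I|}\sum_{i\in I}X_i\Big). \tag{3}
$$

Let $W_i=w_iw_i^\top$. If $\deg F\le n$, then $\widehat F=F^{[n]}(W_1,\dots,W_n)$ is unbiased for $F(\Gamma)$, because the $W_i$ are independent with mean $\Gamma$.

**Aggregation.** Take polynomials $p_0,p_1,\dots$ converging to $f$ on $[0,a]$, as constructed in Lemma C.2. Put $q_0=p_0$ and $q_i=p_i-p_{i-1}$. For a cutoff $N$, output

$$
\hat b=\operatorname{clip}_{[-\sqrt\kappa,\sqrt\kappa]}\Big(\frac1E\sum_e\widehat{F_{p_N}}^{\,e}\Big),\qquad
\hat V=\frac1E\sum_e\sum_{i+j\le N}\widehat{F_{q_i}F_{q_j}}^{\,e}-\hat b^{\,2}. \tag{4}
$$

The superscript indicates the environment whose data are used.

### 2.3 Computing the Estimator

Formula (3) is expensive for $m=n$. When $\deg F\le L\le n$, we instead draw $L$ random disjoint groups of $\lfloor n/L\rfloor$ samples and apply $F^{[L]}$ to the group averages of the $W_i$. We average the result over $\lceil(2\mathrm e)^L\rceil$ independent draws.

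Section A.4 shows that this preserves the mean and at most doubles the variance. We will have $L=O(\log(nE))$. Given the coefficients of the $p_i$, the estimator therefore takes $\mathrm{poly}(n,d,E)$ arithmetic operations.

## 3 Theoretical Analysis

We consider a sequence of problems with $\kappa$ fixed.

**Assumption 3.1 (Small environments).** We have $d/n\to\gamma\in(1,\infty]$, and

$$
\ell:=\frac{\log(nE)}{\log(d/n)}\quad\text{satisfies}\quad \ell\to\infty,\qquad \ell=o(n).
$$

For finite $\gamma$, the conditions on $\ell$ say only that $n\to\infty$ and $\log E=o(n)$. Below, $\omega=\omega(d/n,\kappa)$ is given by (1).

**Theorem 3.2 (Upper bound).** *Under Assumptions 2.1 and 3.1, fix $\varepsilon\in(0,1)$. The polynomials and the cutoff in (4) can be chosen so that, eventually and uniformly over the parameters,*

$$
\mathbb E|\hat b-\bar b|+\mathbb E|\hat V-V|\le(nE)^{-(1-\varepsilon)\omega/2}.
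$$

*The same holds for the polynomial-time version in Section 2.3.*

**Theorem 3.3 (Lower bound).** *Under Assumptions 2.1 and 3.1, for every fixed $\varepsilon>0$, eventually*

$$
\mathcal R_{\rm mean},\ \mathcal R_{\rm var}\ \ge\ (nE)^{-(1+\varepsilon)\omega/2}.
$$

The exponent has a geometric meaning. The bias of $\widehat{F_p}$ is governed by $p-f$ on the segment $[0,a]$. Its standard deviation is governed by $p$ on the circle $|z|=\sqrt\gamma$. When $\gamma>1$, the pole of $f$ at $1$ lies between the two. The number $\omega$ is the harmonic measure of the circle, seen from this pole, in the disc with the segment removed.

For comparison, when $n>d+1$ the average of the local least squares coefficients is unbiased, with variance at most $\kappa/(E(n-d-1))$. Thus $\gamma=1$ is the threshold for the parametric rate. Taking $E=1$ shows that the minimax error for one regression coefficient is $n^{-\omega/2+o(1)}$ for finite $\gamma>1$. In particular, root-$n$ estimation is impossible for every $\gamma>1$ and $\kappa>1$.

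In the few-shot regime the formula simplifies. Put

$$
\rho=\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.
$$

If $d/n\to\infty$, then $\omega\log(d/n)\to2\log\rho$ by Lemma C.1. Both risks are then $\mathcal R=\rho^{-(1+o(1))\ell}$. Equivalently,

$$
nE=(d/n)^{(1+o(1))\log(1/\mathcal R)/\log\rho}.
$$

Multiplying the number of environments by $d/n$ improves the error only by a constant factor. This has a consequence for feature selection, which does not need Assumption 3.1.

**Corollary 3.4 (Polynomially many environments).** *Let $d\to\infty$ under Assumption 2.1.*

1. *Suppose $n\le d^{1-c_1}$ and $2\le E\le d^{c_2}$ for constants $c_1,c_2>0$. There is a constant $v_0>0$ such that every test of $V\le(\log d)/d$ against $V\ge v_0$ has worst-case error probabilities summing to at least $1-o(1)$. Neither $\bar b$ nor $V$ can be estimated consistently.*
2. *If $n\ge d^{1-o(1)}$, both can be estimated consistently for any $E$.*

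**Remark 3.5 (All directions at once).** Before clipping, the averages in (4) are linear and quadratic in $u$. They therefore define estimates of the mean vector and covariance matrix of the $\beta_e$, with clipping replaced by projection onto a ball. Our bias bounds are uniform in $u$, and summing entrywise variances multiplies the stochastic error by at most $Cd$. So when $\log d=o(\log E)$, the same exponent holds for the whole covariance matrix in spectral norm.

## 4 Conclusion

Many small environments can reveal how invariant a feature is, but with unknown heterogeneous covariances the exponent drops from $1/2$ to $\omega/2$. Our results determine this exponent for Gaussian data and leave the lower-order factors open. They do not give the rate when the number of environments is exponential in $n$, or when the feature is promised to be exactly invariant.

## A Upper bound

We first prove a finite-sample statement.

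**Theorem A.1 (Full version of Theorem 3.2).** *Let $R>1$, $\alpha>0$ and $\nu\ge0$. Suppose that for all $i\ge0$,*

$$
\|p_i-f\|_{[0,a]}\le C_0\mathrm e^{-\alpha i},\qquad \|p_i\|_R\le C_0\mathrm e^{\nu i}.
$$

*Let $1\le N\le L<n$ satisfy $L\ge2+2\max_{i\le N}\deg p_i$ and $R^2\ge(d+2L)/(n-L)$. Under Assumption 2.1,*

$$
\mathbb E|\hat b-\bar b|+\mathbb E|\hat V-V|\le CL^4\Big(\mathrm e^{-\alpha N}+\frac{R\,\mathrm e^{\nu N}}{\sqrt{nE}}\Big),
$$

*where $C$ depends only on $\kappa,\alpha,C_0$.*

### A.1 Proof of Theorem A.1

The main step is the following lemma.

**Lemma A.2.** *Let $\deg p+\deg q+2\le L<n$, $R>1$ and $R^2\ge(d+2L)/(n-L)$. Then*

$$
\operatorname{Var}\widehat{F_p}\le\frac{8\kappa L^2\|p\|_R^2}{n},\qquad
\operatorname{Var}\widehat{F_pF_q}\le\frac{128\kappa^2L^4R^2\|p\|_R^2\|q\|_R^2}{n}.
$$

**Estimation of the bias.** By (2), in every environment,

$$
|F_{p_N}-b|\le C\mathrm e^{-\alpha N},\qquad |F_{q_i}|\le C\mathrm e^{-\alpha i},\qquad \sum_{i\ge0}F_{q_i}=b.
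$$

Hence

$$
\Big|b^2-\sum_{i+j\le N}F_{q_i}F_{q_j}\Big|\le C\sum_{k>N}(k+1)\mathrm e^{-\alpha k}\le CN\mathrm e^{-\alpha N}.
$$

**Estimation of the standard deviation.** We have $\|q_i\|_R\le2C_0\mathrm e^{\nu i}$. By Lemma A.2, each term with $i+j\le N$ in (4) has standard deviation at most $CL^2R\,\mathrm e^{\nu N}/\sqrt n$. The same bound holds for $\widehat{F_{p_N}}$. There are at most $(N+1)^2$ terms, and averaging over independent environments divides the standard deviation by $\sqrt E$.

Finally, $V=E^{-1}\sum_eb_e^2-\bar b^2$. Clipping cannot increase the error of $\hat b$, and it gives $|\hat b^2-\bar b^2|\le2\sqrt\kappa\,|\hat b-\bar b|$. Combining these bounds proves the theorem. $\square$

### A.2 Proof of Theorem 3.2

**Finite $\gamma$.** Fix $\sqrt\gamma<R<R'$. Let $\mu$ and $\omega'=\omega_{a,R'}$ be as in Lemma C.1, and fix $\eta\in(0,\omega')$. Lemma C.2(i) supplies polynomials with

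$$
\alpha=\mu(\omega'-\eta),\qquad \nu=\mu(1-\omega'),\qquad \deg p_i\le Ci.
$$

Take $N=\lfloor\log(nE)/(2\mu)\rfloor$. We may take $L=O(\log(nE))=o(n)$, so that $(d+2L)/(n-L)\to\gamma<R^2$. Theorem A.1 bounds the error by

$$
C\log^4(nE)\,(nE)^{-(\omega'-\eta)/2}.
$$

By continuity, $\omega'-\eta$ can be made arbitrarily close to $\omega(\gamma,\kappa)$.

**Infinite $\gamma$.** Take $R^2=4d/n$ and the polynomials of Lemma C.2(ii). Then $\alpha=\log\rho$ and $\mathrm e^\nu=8R/a$. Fix $\eta\in(0,1)$, and set $N=\lfloor(1-\eta)\ell\rfloor$ and $L=2N+2$. Eventually $L\le n/2$ and $d\ge n$, so Theorem A.1 applies.

Since $d/n\to\infty$ and $\ell\to\infty$,

$$
\frac{R\,(8R/a)^N}{\sqrt{nE}}=(nE)^{-\eta/2+o(1)}.
$$

This is negligible compared with $\rho^{-N}=(nE)^{-o(1)}$. The error is therefore at most $\rho^{-(1-\eta+o(1))\ell}$. By Lemma C.1, $\rho^{-\ell}=(nE)^{-(1+o(1))\omega/2}$, and $\eta$ is arbitrary. $\square$

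### A.3 Proof of Lemma A.2

**A variance identity.** Let $\deg F\le L$. Expand around the true covariance:

$$
F(\Gamma+Z)=F(\Gamma)+\sum_{k=1}^LT_k(Z,\dots,Z),
$$

where $T_k$ is $k$-linear but need not be symmetric. Put $Z_i=W_i-\Gamma$. Uniqueness of the polar form gives

$$
\widehat F=F(\Gamma)+\sum_{k=1}^L\frac1{(n)_k}\sum_{i_1,\dots,i_k\text{ distinct}}T_k(Z_{i_1},\dots,Z_{i_k}).
$$

Terms with different index sets are uncorrelated. Therefore

$$
\operatorname{Var}\widehat F=\sum_{k=1}^L\frac{\|T_k\|_*^2}{(n)_k},\qquad
\|T\|_*^2:=\frac1{k!}\,\mathbb E\Big|\sum_{\sigma\in S_k}T(Z_{\sigma(1)},\dots,Z_{\sigma(k)})\Big|^2. \tag{5}
$$

Note that $\|\cdot\|_*$ is a seminorm, also on complex-valued forms.

Write $Z_i=\Gamma^{1/2}\Xi_i\Gamma^{1/2}$, where $\Xi_i=g_ig_i^\top-I$ and $g_i\sim\mathcal N(0,I_{d+1})$. Call a form

$$
v_0^\top\Xi_1B_1\Xi_2\cdots B_{k-1}\Xi_kv_1
$$

a *chain*, with *weight* $\|v_0\|\|v_1\|\prod_l\|B_l\|$. By Lemma C.4 and the condition on $R$, a chain of length $k\le L$ satisfies

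$$
\frac{\|T\|_*^2}{(n)_k}\le\frac{2k}{n}R^{2k-2}\cdot(\text{weight})^2. \tag{6}
$$

**Expansion of the resolvent.** For $|z|=R$, let $Q=((z-1)I+\Sigma)^{-1}$ and $f_z(\Gamma)=u^\top Qr$. Cauchy's formula gives, in a neighborhood of $\Gamma$,

$$
F_p=\frac1{2\pi \mathrm i}\oint_{|z|=R}p(z)f_z\,dz. \tag{7}
$$

Every eigenvalue $\lambda\in(0,1]$ of $\Sigma$ satisfies

$$
\frac{\lambda}{|z-1+\lambda|}\le\frac{\lambda}{R-1+\lambda}\le\frac1R .
$$

Thus $\|\Sigma Q\|\le1/R$.

Let $J$ embed $\mathbb R^d$ as the first $d$ coordinates of $\mathbb R^{d+1}$, and let $v=(-Qr,1)$. For small $Z$,

$$
f_z(\Gamma+Z)-f_z(\Gamma)=u^\top(Q^{-1}+J^\top ZJ)^{-1}J^\top Zv
=\sum_{k\ge1}u^\top(-QJ^\top ZJ)^{k-1}QJ^\top Zv .
$$

Up to sign, the term of order $k$ is a chain with

$$
v_0=\Gamma^{1/2}JQu,\qquad B_l=\Gamma^{1/2}JQJ^\top\Gamma^{1/2},\qquad v_1=\Gamma^{1/2}v.
$$

Since $\Gamma^{1/2}J\Sigma^{-1/2}$ is an isometry,

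$$
\|v_0\|\le\frac{\sqrt\kappa}R,\qquad \|B_l\|\le\frac1R,\qquad
\|v_1\|\le\|\Sigma Q\|\,\|\Sigma^{1/2}\beta\|+1\le2.
$$

Its weight is therefore at most $2\sqrt\kappa R^{-k}$. The same bound holds for the constant term, since $|u^\top Q\Sigma\beta|\le\sqrt\kappa$.

**Conclusion.** The integral in (7) costs a factor of at most $R\|p\|_R$ in the seminorm. By (5) and (6),

$$
\operatorname{Var}\widehat{F_p}\le\sum_{k=1}^L R^2\|p\|_R^2\cdot\frac{2k}nR^{2k-2}\cdot4\kappa R^{-2k}\le\frac{8\kappa L^2\|p\|_R^2}n.
$$

A product of two chains is a chain, joined by a rank-one matrix, and the weights multiply. So the term of order $k$ in $f_zf_{z'}$ is a sum of $k+1$ chains, each of weight at most $4\kappa R^{-k}$. Applying (7) to both factors gives

$$
\operatorname{Var}\widehat{F_pF_q}\le\frac{32\kappa^2R^2\|p\|_R^2\|q\|_R^2}{n}\sum_{k=1}^Lk(k+1)^2.
$$

The last sum is at most $4L^4$. $\square$

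### A.4 The polynomial-time version

Let $\widetilde F$ be the estimate from one random grouping. Its average over all groupings is symmetric and multi-affine in $W_1,\dots,W_n$, and equals $F$ on the diagonal. Hence $\mathbb E[\widetilde F\mid\text{data}]=\widehat F$.

Each group average has the covariance of $W_i$ divided by $\lfloor n/L\rfloor$. The derivation of (5) therefore gives

$$
\operatorname{Var}\widetilde F=\sum_{k=1}^L\frac{\|T_k\|_*^2}{(L)_k\lfloor n/L\rfloor^k}\le(2\mathrm e)^L\operatorname{Var}\widehat F,
$$

using $(L)_k\ge(L/\mathrm e)^k$ and $\lfloor n/L\rfloor\ge n/(2L)$. By the law of total variance, the average over $\lceil(2\mathrm e)^L\rceil$ groupings has variance at most $2\operatorname{Var}\widehat F$. Theorem A.1 thus holds for this version too. $\square$

## B Lower bound

Fix $a_0\in(0,a)$ and $\eta\in(0,1)$ with $(1+\eta)a_0<1$. Constants in this section may depend on $\kappa,a_0,\eta$. Let $M$ be an integer with $\eta n/2\le M\le d-n$, and put $D=d-M\ge n$.

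For a measurable $\theta:[0,a_0]\to[-1,1]$, define

$$
\theta_j=\int_0^{a_0}\theta(t)t^j\,dt,\qquad \pi_j=\prod_{l=0}^{j-1}\frac{n+2l}{D+2l},
$$

$$
S=\sum_{j\ge0}|\theta_j|(1+\eta)^j\sqrt{(2j+1)\pi_j},\qquad
\Delta=\min_{1\le x\le1+1/M}\int_0^{a_0}\frac{\theta(t)}{x-t}\,dt.
$$

Note that $|\theta_j|\le a_0^j$, and that $\pi_j\le1$ is nonincreasing in $j$.

**Theorem B.1 (Full version of Theorem 3.3).** *Along any sequence with $\Delta>0$, $nES^2\to0$ and $ME\Delta^2\to\infty$, both risks are eventually at least $c\Delta$.*

### B.1 Proof of Theorem B.1

**Lemma B.2.** *Suppose $\Delta>0$. There are priors $\Pi_+,\Pi_-$ on the parameters of one environment, both satisfying Assumption 2.1, with the following properties.*

1. *The law of $b$ under $\Pi_-$ is that of $-b$ under $\Pi_+$. Moreover, $|b|\le2$ and $\mathbb E_+b\ge c\Delta$.*
2. *Under either prior, $b$ is a function of $M$ independent variables, each of which can change it by at most $6/M$.*
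3. *The marginal laws $P_\pm$ of the $n$ samples satisfy $\mathsf H(P_+,P_-)\le C\sqrt n\,S$.*

Suppose a target concentrates within $o(\Delta)$ of two values under two priors, and these values differ by at least $c\Delta$. By Markov's inequality, an estimator with worst-case expected error below $c\Delta/16$ would identify the prior with probability at least $3/4-o(1)$. This is impossible if the laws of the data have total variation distance $o(1)$. We apply this argument twice.

**The mean.** Draw all environments independently from $\Pi_+$, or all from $\Pi_-$. The total variation distance is at most $C\sqrt{nE}\,S\to0$. The target $\bar b$ has mean $\pm\mathbb E_+b$. By Fact C.6, its variance is $O(1/(ME))=o(\Delta^2)$.

**The variance.** Draw the first $\lfloor E/2\rfloor$ environments from $\Pi_\pm$, and replace their labels by $(y+\langle u,x\rangle)/2$. This preserves Assumption 2.1 and changes each coefficient from $b_e$ to $(1+b_e)/2$. Give the other environments $\beta=0$, $\Sigma=I$ and $\sigma=1$. The total variation distance is still $o(1)$.

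Let $\lambda=\lfloor E/2\rfloor/E\in[1/3,1/2]$. Let $m_1$ and $m_2$ be the averages of $b_e$ and $b_e^2$ over the first group. Then

$$
4V=\lambda(1-\lambda)(1+2m_1)+\lambda m_2-\lambda^2m_1^2.
$$

The last two terms have the same law under both priors. Hence

$$
\mathbb E_+V-\mathbb E_-V=\lambda(1-\lambda)\,\mathbb E_+b\ge c\Delta.
$$

There are at most $ME$ underlying independent variables, and each changes $V$ by $O(1/(ME))$. Fact C.6 gives $\operatorname{Var}V=O(1/(ME))=o(\Delta^2)$. $\square$

### B.2 Proof of Theorem 3.3

**Finite $\gamma$.** Fix $a_0<a$ and $1<R<\sqrt\gamma$. Let $\Phi$, $\mu$ and $\omega_0=\omega_{a_0,R}$ be as in Lemma C.1. Choose $\eta$ so small that

$$
(1+\eta)a_0<1,\qquad(1+\eta)\omega_0<1,\qquad(1+\eta)^2(1+2\eta)R^2<\gamma-\eta. \tag{8}
$$

Set $M=\lfloor\eta n\rfloor$ and $N=\lceil(1+\eta)\log(nE)/(2\mu)\rceil$. Take $\theta$ from Lemma C.3(i).

For $j\le\eta n$, we have $\pi_j\le((1+2\eta)n/D)^j$ and $|\theta_j|\le CR^j\mathrm e^{-\mu N}$. Since $D/n\to\gamma-\eta$, condition (8) shows that these terms of $S$ sum to at most $C\mathrm e^{-\mu N}$. The terms with $j>\eta n$ sum to at most $C\mathrm e^{-cn}$, because $|\theta_j|\le a_0^j$. Thus

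$$
nES^2\le C(nE)^{-\eta}+CnE\,\mathrm e^{-2cn}\to0.
$$

Lemma C.3(i) also gives

$$
\Delta\ge\pi\,\Phi(1+1/M)^{-N}-C\mathrm e^{-\mu N}=(nE)^{-(1+\eta)\omega_0/2+o(1)}.
$$

By (8), $ME\Delta^2\to\infty$, so Theorem B.1 applies. By continuity, $(1+\eta)\omega_0$ can be made arbitrarily close to $\omega(\gamma,\kappa)$.

**Infinite $\gamma$.** Set $M=\lfloor d/2\rfloor$, and take $\theta$ from Lemma C.3(ii) on $[0,a_0]$. Since $\theta_j=0$ for $j\le N-2$,

$$
S^2\le C\pi_{N-1}\le C\Big(\frac{2(n+2N)}d\Big)^{N-1},\qquad \Delta=\pi\,\Phi_\infty(1+1/M)^{-N}. \tag{9}
$$

Choose $N=\lceil(1+\eta)\ell\rceil+1$, which is eventually at most $n$. Then

$$
nES^2\le C(d/n)^\ell(6n/d)^{(1+\eta)\ell}\to0.
$$

Writing $\rho_0=\Phi_\infty(1)$, we have $\Delta=\rho_0^{-(1+\eta+o(1))\ell}=(nE)^{-o(1)}$. So Theorem B.1 applies. Finally, $\rho_0\to\rho$ as $a_0\uparrow a$, the constant $\eta$ is arbitrarily small, and $\rho^{-\ell}=(nE)^{-(1+o(1))\omega/2}$. $\square$

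### B.3 Proof of Corollary 3.4

For part 1, use (9) with a constant $N>1+(1+c_2)/c_1$. Then $nES^2\to0$ and $\Delta$ is bounded below by a positive constant. Theorem B.1 rules out consistency.

For the testing claim, let the null prior draw every environment from $\Pi_+$. Then $\mathbb EV\le\operatorname{Var}b=O(1/d)$, so $V\le(\log d)/d$ with probability $1-o(1)$.

Let the alternative draw $\lfloor E/2\rfloor$ of the environments from $\Pi_-$ instead. The two group averages differ by $2\mathbb E_+b+o(1)$ in probability. Since $V$ is at least the between-group variance, $V\ge c\Delta^2$ with probability $1-o(1)$. The two laws of the data have total variation distance $o(1)$, which proves the claim.

For part 2, apply Theorem A.1 with Lemma C.2(ii), a fixed $N$, $L=2N+2$ and $R^2=4\max(d/n,1)=n^{o(1)}$. The limiting error is at most $CN^4\rho^{-N}$, and $N$ is arbitrary. $\square$

### B.4 Proof of Lemma B.2

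**Construction.** By rotation, assume that $u$ is the first coordinate vector. Let $\delta>0$ be a sufficiently small constant, with $\delta\le1/2$ and $\delta^2\kappa\le1$. Put $\tau=\delta/\sqrt M$ and $h=1+2\delta$.

Under $\Pi_\pm$, draw $M$ independent pairs $(s_j,t_j)$ as follows.

- With probability $1/2$, set $(s_j,t_j)=(0,0)$.
- Otherwise, draw $t_j$ uniformly from $[0,a_0]$, and draw $s_j\in\{-1,1\}$ with conditional mean $\pm\theta(t_j)$.

Set $(s_j,t_j)=(0,0)$ for $M<j\le d-1$. Also draw a Haar orthogonal matrix $O$ of size $d-1$.

Given these parameters, generate each sample from independent standard normal variables $x_0,y,\xi_1,\dots,\xi_{d-1}$ by

$$
g_j=\tau(|s_j|x_0-s_jy)+\sqrt{1-t_j}\,\xi_j,\qquad x=\frac1h(x_0,Og).
$$

The pair $(x,y)$ is jointly Gaussian, so it follows a linear model, and $\mathbb Ey^2=1$.

At $\tau=0$, the linear map producing $(x_0,g)$ has singular values in $[\sqrt{1-a_0},1]$. The terms containing $\tau$ have Frobenius norm at most $\sqrt2\delta$. Hence the eigenvalues of $\Sigma^{1/2}$ lie in $[(\sqrt{1-a_0}-2\delta)/h,\,1]$. Since $a_0<a$, Assumption 2.1 holds for small $\delta$.

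**The coefficient.** The density of $(x_0,y,g)$ is proportional to

$$
\exp\Big(-\frac12\Big[x_0^2+y^2+\sum_j\frac{(g_j-\tau|s_j|x_0+\tau s_jy)^2}{1-t_j}\Big]\Big).
$$

Reading off the conditional mean of $y$ gives

$$
b=h\,\frac{\tau^2\sum_js_j/(1-t_j)}{1+\tau^2\sum_j|s_j|/(1-t_j)}.
$$

This is odd in the signs and bounded by $2$. Changing one pair changes the numerator of the fraction by at most $2/M$ and its denominator by at most $1/M$. This proves part 2.

Let $K=1+\tau^2\sum_{j\ge2}|s_j|/(1-t_j)\in[1,2]$, which is independent of $(s_1,t_1)$. By exchangeability,

$$
\mathbb E_+b=h\delta^2\,\mathbb E_+\frac{s_1}{(1-t_1)K+\tau^2}
=\frac{h\delta^2}{2a_0}\,\mathbb E\Big[\frac1K\int_0^{a_0}\frac{\theta(t)\,dt}{1+\tau^2/K-t}\Big]\ge\frac{\delta^2\Delta}4.
$$

This proves part 1.

**Reduction to one hidden column.** We pass from $\Pi_-$ to $\Pi_+$ by changing the law of one pair at a time. By the triangle inequality, it suffices to bound the Hellinger distance of each of the $M$ steps by $C\sqrt n\,S/M$.

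Stack the samples into columns $\mathbf x_0,\mathbf y,\mathbf g_j\in\mathbb R^n$. Given $(\mathbf x_0,\mathbf y)$, the columns $\mathbf g_j$ are independent. Take the column whose law changes, together with the $d-1-M$ pure noise columns. Multiply this $n\times D$ block on the right by an independent Haar matrix, and call the result $G$.

The observed data can be generated from $(\mathbf x_0,\mathbf y,G)$ by drawing the other columns, applying $O$ and rescaling. The extra rotation is absorbed by $O$. This procedure is the same on both sides of the step. By data processing, it suffices to compare the two laws of $(\mathbf x_0,\mathbf y,G)$.

Let $\varphi_{t,\mathbf m}$ be the density of $\mathcal N(\mathbf m,(1-t)I_n)$ relative to $\mathcal N(0,I_n)$. Put $\mathbf m_s=\tau(\mathbf x_0-s\mathbf y)$. Given $(\mathbf x_0,\mathbf y)$, the two densities of $G$ relative to a standard Gaussian matrix are

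$$
\Lambda_\pm(G)=\frac12+\frac1{2a_0}\int_0^{a_0}\sum_{s\in\{-1,1\}}\frac{1\pm s\theta(t)}2\,\mathbb E_v\varphi_{t,\mathbf m_s}(Gv)\,dt,
$$

where $v$ is uniform on the unit sphere of $\mathbb R^D$. Both densities are at least $1/2$. The conditional Hellinger distance is therefore at most

$$
\|\Lambda_+-\Lambda_-\|_{L^2}=\frac1{2a_0}\big\|\mathbb E_v\varphi(Gv)\big\|_{L^2},\qquad
\varphi=\int_0^{a_0}\theta(t)\big(\varphi_{t,\mathbf m_1}-\varphi_{t,\mathbf m_{-1}}\big)dt, \tag{10}
$$

with norms taken under the standard Gaussian law.

**Estimation of the $L^2$ norm.** We use the transform and norm of Fact C.5. The vectors $Gv$ and $Gv'$ have correlation $\langle v,v'\rangle$, whose odd moments vanish. Hence

$$
\big\|\mathbb E_v\varphi(Gv)\big\|_{L^2}^2=\sum_{k\ge0}\chi_k\|\widetilde\varphi_{2k}\|_{\mathcal F}^2,\qquad
\chi_k=\mathbb E\langle v,v'\rangle^{2k}=\prod_{l<k}\frac{1+2l}{D+2l}. \tag{11}
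$$

The transform of $\varphi_{t,\mathbf m}$ is $\exp(\langle\mathbf m,\zeta\rangle-t\|\zeta\|^2/2)$. So the even part of $\widetilde\varphi$ is

$$
\sum_{i\ge1}\sum_{j\ge0}\theta_j\,\frac{\langle\mathbf m_1,\zeta\rangle^{2i}-\langle\mathbf m_{-1},\zeta\rangle^{2i}}{(2i)!}\cdot\frac{(-\|\zeta\|^2/2)^j}{j!}.
$$

The terms with $i=0$ cancel. For $i\ge1$, we have $\chi_{i+j}\le\chi_j(2j+1)/D$. Fact C.5 also gives

$$
\chi_j\big\|(\|\zeta\|^2/2)^j/j!\big\|_{\mathcal F}^2\le\pi_j.
$$

Now apply the multiplication bound of Fact C.5 a total of $2i$ times. For either $\mathbf m=\mathbf m_{\pm1}$, the $(i,j)$ term has norm, in the weighted sense of (11), at most

$$
|\theta_j|\sqrt{\frac{(2j+1)\pi_j}D}\;\|\mathbf m\|^{2i}\sqrt{\binom{2i+2j}{2i}\frac1{(2i)!}}.
$$

A binomial probability is at most one, so $\binom{2i+2j}{2i}\le(1+\eta)^{2j}(1+1/\eta)^{2i}$. Also $(2i)!\ge(i!)^2$. Summing over $i$ and $j$ with the triangle inequality yields

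$$
\big\|\mathbb E_v\varphi(Gv)\big\|_{L^2}\le\frac S{\sqrt D}\sum_{s\in\{-1,1\}}(\mathrm e^{X_s}-1),\qquad X_s=(1+1/\eta)\|\mathbf m_s\|^2.
$$

Each $X_s$ is $\epsilon_0$ times a chi-squared variable with $n$ degrees of freedom, where $\epsilon_0=2(1+1/\eta)\tau^2$. Since $M\ge\eta n/2$, a small constant $\delta$ ensures $\epsilon_0n\le1/16$. By Cauchy–Schwarz,

$$
\mathbb E(\mathrm e^{X_s}-1)^2\le\mathbb E[X_s^2\mathrm e^{2X_s}]\le C(\epsilon_0n)^2(1-8\epsilon_0)^{-n/4}\le C(n/M)^2.
$$

The law of $(\mathbf x_0,\mathbf y)$ is the same on both sides of the step. Averaging the square of (10) therefore bounds the Hellinger distance of the step by $CnS/(M\sqrt D)\le C\sqrt n\,S/M$. This proves part 3. $\square$

## C Technical ingredients

In Lemmas C.1–C.3, $a\in(0,1)$ is arbitrary. For $R>1$, define

$$
\psi(z)=\big[z(z-a)(R^2-az)\big]^{-1/2},\qquad
\omega_{a,R}=\frac{\int_a^1\psi}{\int_a^R\psi},\qquad
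\Phi_\infty(z)=\frac{2z-a+2\sqrt{z(z-a)}}a .
$$

We take the branches that are positive just to the right of $a$. Then $\psi$ is analytic on $\{|z|<R^2/a\}\setminus[0,a]$, and $\Phi_\infty$ is analytic on $\mathbb C\setminus[0,a]$. When $a=1-1/\kappa$, we have $\omega(\gamma,\kappa)=\omega_{a,\sqrt\gamma}$ and $\Phi_\infty(1)=\rho$.

**Lemma C.1 (The slit disc).** *There are $\mu>0$ and a nonvanishing analytic function $\Phi$ on $\{|z|<R^2/a\}\setminus[0,a]$, with $\Phi(\bar z)=\overline{\Phi(z)}$, such that:*

- *$\Phi$ extends continuously to each side of $[0,a]$, with $|\Phi|=1$ there;*
- *$|\Phi|=\mathrm e^\mu$ on $|z|=R$;*
- *$\Phi$ is positive and increasing on $(a,R]$, and $\Phi(1)=\mathrm e^{\mu\omega_{a,R}}$.*

*Moreover, $\omega_{a,R}\in(0,1)$ is continuous in $(a,R)$, and $\omega_{a,R}\log R\to\log\Phi_\infty(1)$ as $R\to\infty$.*

*Proof.* On $z=R\mathrm e^{\mathrm i\phi}$, we have $R^2-az=z(\bar z-a)$. Hence $\psi(z)\,dz=\mathrm i\,d\phi/|z-a|$. The period of $\psi$ around the slit is therefore $\mathrm iT$ for some $T>0$, and

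$$
\Phi(z)=\exp\Big(\frac{2\pi}T\int_a^z\psi\Big)
$$

is single-valued. The form $\psi\,dz$ is purely imaginary along the circle and along both sides of the slit. It is integrable at $0$ and $a$, and positive on $(a,R]$. The three properties follow, with $\mu=(2\pi/T)\int_a^R\psi$.

The substitution $t=a\cosh^2s$ removes the endpoint singularity and shows continuity. As $R\to\infty$, we have $R\psi(t)\sqrt{t(t-a)}\to1$ uniformly on $(a,R]$. The limit follows from

$$
\int_a^x\frac{dt}{\sqrt{t(t-a)}}=\log\Phi_\infty(x)
$$

and $\Phi_\infty(R)\sim4R/a$. $\square$

**Lemma C.2 (Approximating polynomials).** *Let $f(t)=1/(1-t)$.*

*(i) Fix $1<R<R'$. Let $\mu$ and $\omega'=\omega_{a,R'}$ belong to $(a,R')$, and fix $\eta\in(0,\omega')$. There are real polynomials $p_N$ of degree at most $CN$ with*

$$
\|p_N-f\|_{[0,a]}\le C\mathrm e^{-\mu(\omega'-\eta)N},\qquad\|p_N\|_R\le C\mathrm e^{\mu(1-\omega')N}.
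$$

*(ii) There are real polynomials $p_N$ of degree at most $N$ such that, for all $R\ge2$,*

$$
\|p_N-f\|_{[0,a]}\le\frac{2\,\Phi_\infty(1)^{-N}}{1-a},\qquad\|p_N\|_R\le2(8R/a)^N.
$$

*Proof.* Given a polynomial $g$ with $g(1)\neq0$, define the polynomial

$$
p(t)=\frac{g(1)-g(t)}{g(1)(1-t)}.
$$

It satisfies

$$
\|p-f\|_{[0,a]}\le\frac{\|g\|_{[0,a]}}{(1-a)|g(1)|},\qquad\|p\|_R\le\frac{2\|g\|_R}{(R-1)|g(1)|}. \tag{12}
$$

For (i), take $\Phi$ for $(a,R')$ and set

$$
\tilde g(t)=\frac1{2\pi\mathrm i}\oint_{|z|=R'}\frac{\Phi(z)^N}{z-t}\,dz=\sum_{j\ge0}g_jt^j.
$$

The coefficients are real, and $|g_j|\le\mathrm e^{\mu N}R'^{-j}$.

Move the contour to a fixed loop around the slit that leaves $1$ outside and on which $|\Phi|\le\mathrm e^{\eta\mu}$. For $t\in[0,a]$ no pole is crossed, so $|\tilde g(t)|\le C\mathrm e^{\eta\mu N}$. For $t=1$ one pole is crossed, so $\tilde g(1)=\mathrm e^{\omega'\mu N}+O(\mathrm e^{\eta\mu N})$.

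Let $g$ be the truncation of $\tilde g$ at degree $\lceil\mu N/\log R'\rceil$. Truncation changes the values on $[0,1]$ by $O(1)$, and $\|g\|_R\le C\mathrm e^{\mu N}$. Now apply (12) for large $N$, and set $p_N=0$ for the finitely many remaining $N$.

For (ii), let $g$ be the Chebyshev polynomial of degree $N$, evaluated at $2t/a-1$. Then $\|g\|_{[0,a]}=1$ and $g(1)\ge\max\{1,\Phi_\infty(1)^N/2\}$. Its roots lie in $[0,a]$ and its leading coefficient is at most $(4/a)^N$, so $\|g\|_R\le(8R/a)^N$. Apply (12). $\square$

**Lemma C.3 (Functions with small moments).** *Let $N\ge1$. In each case below there is a measurable $\theta:[0,a]\to[-1,1]$ with the stated properties.*

*(i) With $\Phi,\mu$ belonging to $(a,R)$, for all $j\ge0$ and $x\in(a,R)$,*

$$
\Big|\int_0^a\theta(t)t^jdt\Big|\le\pi R^{j+1}\mathrm e^{-\mu N},\qquad
\Big|\int_0^a\frac{\theta(t)}{x-t}dt-\pi\Phi(x)^{-N}\Big|\le\frac{\pi R\,\mathrm e^{-\mu N}}{R-x}.
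$$

*(ii) For all $0\le j\le N-2$ and $x>a$,*

$$
\int_0^a\theta(t)t^jdt=0,\qquad\int_0^a\frac{\theta(t)}{x-t}dt=\pi\Phi_\infty(x)^{-N}.
$$

*Proof.* Put $\theta(t)=\operatorname{Im}\big[\Phi(t+\mathrm i0)^N\big]$. Let $k$ be analytic near $[0,a]$. Collapsing a counterclockwise loop onto the slit gives

$$
\frac1{2\pi\mathrm i}\oint\Phi(z)^{-N}k(z)\,dz=\frac1\pi\int_0^a\theta(t)k(t)\,dt.
$$

Now expand the loop to $|z|=R$. For $k(z)=z^j$ no pole is crossed. For $k(z)=1/(x-z)$ the loop crosses a pole with residue $-\Phi(x)^{-N}$. Bounding the integrals over the circle proves (i).

For (ii), use $\Phi_\infty$, which also has modulus one on the slit, and let the radius tend to infinity. The integrals over the circle vanish in the limit because $\Phi_\infty(z)\sim4z/a$. $\square$

**Lemma C.4 (Second moment of a chain).** *Let $\Xi_i=g_ig_i^\top-I$, with independent $g_i\sim\mathcal N(0,I_m)$. Let $T=v_0^\top\Xi_1B_1\cdots B_{k-1}\Xi_kv_1$, with deterministic complex vectors and matrices. Then*

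$$
\|T\|_*^2\le2k\prod_{l=1}^{k-1}(m+2l)\cdot\|v_0\|^2\|v_1\|^2\prod_{l=1}^{k-1}\|B_l\|^2.
$$

*Proof.* Put $B_k=v_1v_0^\top$, so that $T=\operatorname{tr}(\Xi_1B_1\cdots\Xi_kB_k)$. The trace has $2k$ index positions. Let the matching $\mathcal M_0$ pair the two positions of each $\Xi_l$, and let $\mathcal M_1$ pair those of each $B_l$. Their union is a single cycle.

For $\mathbf i\in[m]^{2k}$, let $\mathcal B(\mathbf i)=\prod_l(B_l)_{i_{2l}i_{2l+1}}$, where $i_{2k+1}=i_1$. We have $\mathbb E\,\Xi_{ij}\Xi_{i'j'}=\delta_{ii'}\delta_{jj'}+\delta_{ij'}\delta_{ji'}$. Expanding the square in (5) therefore gives

$$
\|T\|_*^2=\sum_{\sigma}\sum_{\mathbf i}\mathcal B(\mathbf i)\,\overline{\mathcal B(\mathbf i\circ\sigma)},
$$

where $\sigma$ ranges over the permutations of $[2k]$ that preserve $\mathcal M_0$.

The inner sum factors into one trace for each cycle of $\mathcal M_1\cup\sigma\mathcal M_1$. Each $B_l$ appears twice in total, possibly transposed or conjugated. A trace is at most $m$ times the product of the norms of its factors. The factor $m$ is unnecessary for a trace containing the rank-one matrix $B_k$. The inner sum thus has modulus at most

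$$
m^{\operatorname{cyc}(\mathcal M_1\cup\sigma\mathcal M_1)-1}\prod_{l=1}^k\|B_l\|^2.
$$

A permutation preserving both matchings is determined by the image of one position. So the map $\sigma\mapsto\sigma\mathcal M_1$ is at most $2k$-to-one. Finally, summing over all perfect matchings,

$$
\sum_{\mathcal M}m^{\operatorname{cyc}(\mathcal M_1\cup\mathcal M)}=m(m+2)\cdots(m+2k-2).
$$

This identity follows by induction. A given position is matched either to its $\mathcal M_1$-partner, which closes a cycle, or to one of $2k-2$ other positions, which merges two edges of $\mathcal M_1$. $\square$

**Fact C.5 (Hermite expansions; see Janson, 1997).** For $\varphi\in L^2(\mathcal N(0,I_n))$, let

$$
\widetilde\varphi(\zeta)=\mathbb E\big[\varphi(g)\,\mathrm e^{\langle\zeta,g\rangle-\|\zeta\|^2/2}\big],
$$

and let $\widetilde\varphi_k$ be its homogeneous part of degree $k$. Let $\|\cdot\|_{\mathcal F}$ be the rotation-invariant norm in which monomials are orthogonal and $\|\zeta^\alpha\|_{\mathcal F}^2=\alpha!$. If $g,g'$ are jointly Gaussian standard vectors with cross-covariance $\varrho I_n$, then

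$$
\mathbb E\,\varphi(g)\varphi(g')=\sum_{k\ge0}\varrho^k\|\widetilde\varphi_k\|_{\mathcal F}^2 .
$$

We use two properties of this norm. First, multiplication by $\langle\mathbf m,\zeta\rangle$ increases the norm of a homogeneous polynomial of degree $k$ by a factor of at most $\|\mathbf m\|\sqrt{k+1}$. This follows by rotating $\mathbf m$ onto a coordinate axis. Second, comparing coefficients in $\|\mathrm e^{t\|\zeta\|^2/2}\|_{\mathcal F}^2=(1-t^2)^{-n/2}$ gives

$$
\big\|(\|\zeta\|^2/2)^j/j!\big\|_{\mathcal F}^2=\prod_{l<j}\frac{n+2l}{2+2l}.
$$

**Fact C.6 (Efron–Stein; see Boucheron et al., 2013).** If a function of independent variables changes by at most $c_i$ when only its $i$-th argument changes, then its variance is at most $\frac12\sum_ic_i^2$.
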